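# A Short Proof That Testable Sets Need Not Be Inferable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cherniavsky and Smith showed that program testing and inductive inference in the limit are incomparable. The hard half of their result is that some set of total recursive functions, not recursively enumerable, has a semicanonical testing agent and yet is inferred by no algorithmic machine. Their proof races a search for mind changes against a simulation of the machine's conjectures. We give a self-contained proof with one search and no simulation of conjectures. It combines their method of labeling functions with a mind change argument of the kind introduced by Gold.**

***Index Terms*—Diagonalization, inductive inference, program testing, recursion theory.**

## I. Introduction

A tester passes from a program to finitely many examples that single out its behavior. A learner passes from examples to a program. Weyuker [6] used the second process to judge the first. Cherniavsky and Smith [3] compared the two in recursion theoretic terms and found that neither contains the other. The substantial step is their Theorem 5, which produces a testable set of recursive functions that is not inferable. Our purpose is to simplify its proof.

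The proof in [3] defeats the $i$th inference machine with a function whose value at $0$ is $i$. That function is built by running two searches in parallel. One looks for data that change the machine's conjecture. The other runs the current conjecture, looking for an output to contradict. We show that the second search can be dropped. A machine that keeps the same conjecture along two different functions is wrong about one of them. Since the set need not be constructed effectively, there is no need to find out which.

The ingredients are old. The label at argument $0$ and the test that reads it come from [3]. Forcing infinitely many mind changes is how Gold proved that no machine infers all the recursive functions [4, Theorem I.5] (see also [5]), and we regard the form of his argument used below as folklore. Assigning one or two functions to each machine is also familiar from Barzdin's work [2], as presented in [1]. Our contribution is the observation that the mind change argument alone, started at the label, proves the whole theorem. The proof in [3] is the only published proof of the theorem that we know of, and it is our standard of comparison.

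The main result is Theorem 3. For completeness we also prove the two easy results that accompany it in [3]. No proof below relies on a cited result.

## II. Notation

$N$ is the set of natural numbers. We fix an acceptable programming system and write $\varphi_e$ for the partial function computed by program $e$. A *recursive* function is a total computable one. Functions are identified with their graphs. A nonempty set $S$ of partial recursive functions is *recursively enumerable* (r.e.) if $S=\{\varphi_{g(n)}\mid n\in N\}$ for some recursive $g$.

A finite sequence $\sigma$ of numbers is also regarded as a function on $\{0,\ldots,|\sigma|-1\}$. We write $\sigma b^n$ for $\sigma$ followed by $n$ copies of $b$. The total function that begins with $\sigma$ and then has constant value $b$ is written $\sigma b^\infty$. It is recursive.

## III. Notions of Inference and Testability

The definitions are those of [3]. An *inductive inference machine* is an algorithm that receives the pairs in the graph of a function and from time to time outputs a program, its *conjecture*. It *converges* to $p$ if it outputs $p$ and from some point on outputs nothing else. It *infers* the function if it converges to a program computing that function (or, for a partial function, an extension of it). A set is *inferable* if a single machine infers all its members.

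The machines we construct accept their data in any order. The machines we defeat will already fail on the order $(0,f(0)),(1,f(1)),\ldots$. The results therefore hold under either convention about order.

For a machine $M$, let $M(\sigma)$ be its latest conjecture after $|\sigma|$ steps on the data $\sigma$, or $0$ if it has made none. It reads at most one pair per step, so $M(\sigma)$ is well defined and computable for every $\sigma$. If $M$ infers a total function $f$, then $M(\sigma)$ is one fixed program for $f$ for all sufficiently long initial segments $\sigma$ of $f$.

A *testing agent* for $S$ assigns a finite function $T(e)$ to each program $e$ with $\varphi_e\in S$, in such a way that

$$\varphi_e=f \iff T(e)\subseteq f \qquad\text{whenever } f,\varphi_e\in S. \tag{1}$$

A set with a testing agent is *testable*. The agent is *effective* if an algorithm enumerates $T(e)$ given $e$. It is *semicanonical* if it is partial recursive and, whenever $T(e)$ is defined, the algorithm halts with the complete list of its pairs.

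## IV. The Relationship Between Testing and Inference

We begin with the two easy results, which are Theorems 2–4 of [3]. The arguments are essentially the original ones, and the proof of the main theorem does not use them.

*Theorem 1:* The set of total functions that are zero at all but finitely many arguments is r.e. and inferable. It has no testing agent, effective or otherwise.

*Proof:* Each member is given by its finite table of nonzero values. Such tables can be listed and converted to programs effectively, so the set is r.e. To infer it, conjecture the program obtained from the nonzero values seen so far.

Suppose $T$ is a testing agent and $e$ computes the zero function. By (1), $T(e)$ has only zero values. Choose $x$ outside its domain. The function that is $1$ at $x$ and $0$ elsewhere extends $T(e)$ but is not $\varphi_e$, contrary to (1). □

*Theorem 2:* Every r.e. set of partial recursive functions with an effective testing agent is inferable.

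*Proof:* Let the set be $\{\varphi_{g(k)}\mid k\in N\}$, with agent $T$. Say that $k$ *qualifies* at time $n$ if every pair enumerated into $T(g(k))$ within $n$ steps is among the data received by time $n$. At time $n$, conjecture $g(k)$ for the least qualifying $k\le n$, if there is one.

Suppose the data come from a member $\psi$, and let $j$ be least with $\varphi_{g(j)}=\psi$. By (1), the finite set $T(g(j))$ is contained in $\psi$, so $j$ qualifies at all sufficiently late times. For each $k<j$, (1) gives a pair in $T(g(k))$ that is not in $\psi$. Once this pair is enumerated, $k$ never qualifies again. Hence the conjectures converge to $g(j)$. □

We now come to the main theorem, Theorem 5 of [3]. Together with Theorem 1, it shows that testing and inference are incomparable.

*Theorem 3:* There is a set $S$ of recursive functions that has a semicanonical testing agent, is not inferable, and is not r.e.

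*Proof:* Let $M_0,M_1,\ldots$ be all the inference machines. For each $i$ we find a recursive function $f_i$, with $f_i(0)=i$, that $M_i$ does not infer.

Let $\sigma_0$ be the one-term sequence $\langle i\rangle$. Given $\sigma_s$, let $\sigma_{s+1}$ be the first sequence $\tau$ in the list

$$\sigma_s0,\quad \sigma_s1,\quad \sigma_s00,\quad \sigma_s11,\quad \sigma_s000,\quad \sigma_s111,\quad\ldots$$

such that $M_i(\tau)\ne M_i(\sigma_s)$.

*Case 1:* The search succeeds for every $s$. Then the $\sigma_s$ form a computable chain of increasing length, so their union is a recursive function. On it, $M_i$ changes its conjecture infinitely often. Let $f_i$ be this function.

*Case 2:* The search fails at some $\sigma_s$. Then $M_i$ keeps the conjecture $M_i(\sigma_s)$ forever on both $\sigma_s0^\infty$ and $\sigma_s1^\infty$. One program cannot compute both of these recursive functions. Let $f_i$ be one that it does not compute.

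Put $S=\{f_i\mid i\in N\}$. No machine infers $S$, since $M_i$ fails on $f_i$.

Members of $S$ are equal exactly when they agree at $0$. Hence $T(e)=\{(0,\varphi_e(0))\}$ satisfies (1). This agent is semicanonical: it computes $\varphi_e(0)$, outputs one pair, and halts.

Finally, suppose $S=\{\varphi_{g(n)}\mid n\in N\}$ with $g$ recursive. On receiving the pair $(0,i)$, a machine could find the least $n$ with $\varphi_{g(n)}(0)=i$ and output $g(n)$, which is a program for $f_i$. That machine would infer $S$. So $S$ is not r.e. □

The construction in [3] has only one candidate for $f_i$ when its searches fail, namely the extension by zeros. To know that the machine is wrong about this candidate, it must have been trying to run the machine's conjecture all along. This is the source of the second search and of the dovetailing. It is also why, when every stage ends, that proof must separately treat a machine that converges anyway.

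Allowing two candidates removes all three complications. In Case 1 the machine diverges by construction. In Case 2 the only fact needed about programs is that each computes just one function. The list of machines need not be effective, and the claim that $S$ is not r.e., for which [3] refers to other work, follows directly from the labels.

One could also deduce Theorem 3 by quoting Gold's theorem and prefixing labels to the functions it supplies. Written out in full, that route needs the diagonal argument and also a translation of machines and programs to remove the label. Starting the search at $\langle i\rangle$ avoids the translation.

## V. Conclusions

A testable set that is not inferable can be obtained from a single search for mind changes. Neither the search nor the noneffective choice of $f_i$ is incidental. Theorem 3 immediately implies Gold's theorem that no machine infers every recursive function, so any proof of it also proves that result. Moreover, programs for the $f_i$ cannot be computed from $i$, since $S$ would then be r.e. We do not claim to have shortened Gold's argument. We have shown that the theorem of Cherniavsky and Smith needs only that argument and a label at $0$.
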